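# Affordable Choices: The Price of Selecting a Window for Each Unit

Claude

*Autonomous unpublished manuscript*

**Abstract**

A test for an effect near a given unit can be tuned by searching over the windows that contain the unit. We determine, up to constants, the unavoidable cost of this search for every class of windows of finite Vapnik–Chervonenkis (VC) dimension. The errors are Gaussian with known variance, and the alternative raises the mean on one window. This window holds at least a fraction $1/k$ of the units, and its size is known within a factor of two. Level and power are averaged over units. We show that, in the worst case over designs, the squared efficacy needed for a given power is of order $\max_{j\le k}V(j)/j$, where $V(j)$ is the VC dimension of unions of $j$ windows. Thus the search has bounded cost if and only if $V(j)$ grows at most linearly. The cost is bounded for intervals and for discs in the plane. For boxes it is of order $\log\log k$ with two or three covariates, and of order $\log k$, as for a global test, with four or more. Not knowing the size of the window costs at most a further factor of order $\log\log k$.

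## 1 Introduction. Local Tests and the Price of a Search.

Units $i=1,\dots,n$ have covariate values $x_i$ in a set $\mathcal X$ and responses

$$Y_i=\mu_i+\epsilon_i, \tag{1}$$

where the $\epsilon_i$ are independent standard normal. The design $(x_1,\dots,x_n)$ is arbitrary and may have ties. The hypothesis $H$ is $\mu=0$.

We are given a class $\mathcal W$ of subsets of $\mathcal X$, called *windows*. It contains $\emptyset$ and has VC dimension $D$, with $1\le D<\infty$. Once the design is fixed, we identify a window $W$ with the set of units in it and write $n_W$ for their number. For a vector $y$ and a set $U$, put $y(U)\equiv\sum_{i\in U}y_i$.

The local statistic is $t_W\equiv Y(W)/\sqrt{n_W}$. Its efficacy equals $\rho$ under the alternative

$$K(W,\rho):\quad \mu_i=\rho\,n_W^{-1/2}\,\mathbf 1\{i\in W\}.$$

Fix $\alpha,\beta>0$ with $\alpha+\beta<1$. A statistician who knows $W$ attains level $\alpha$ and power $1-\beta$ when $\rho=z_\alpha+z_\beta$, where $z_\alpha$ is the upper normal quantile.

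Doksum and Schafer (2006) proposed giving each unit its own window, chosen for power among the windows that contain it, whether or not they are centered at it. They showed that off-center windows can increase efficacy. Schafer and Doksum (2006) extended the proposal to boxes. A richer class offers more efficacy, but the window must then be found from the data. We ask how much efficacy this uses up.

A *rule* is a vector $\phi=(\phi_1,\dots,\phi_n)$ of possibly randomized tests, each using all the data. Unit $i$ is *flagged* when $\phi_i$ rejects. We define

$$\text{level}\equiv\frac1n\sum_{i=1}^nE_0\phi_i,\qquad \text{power at }K(W,\rho)\equiv\frac1{n_W}\sum_{i\in W}E_{K(W,\rho)}\phi_i .$$

For an integer $k\ge1$, the *price* $\Pi(k)$ is the infimum of the numbers $t>0$ with the following property.

> For every design and every integer $s\ge n/k$, some rule of level at most $\alpha$ has power at least $1-\beta$ at $K(W,\rho)$ whenever $s\le n_W<2s$ and $\rho\ge\sqrt t$.

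We define $\Pi^*(k)$ in the same way, except that one rule must serve all windows with $n_W\ge n/k$.

Let $V(j)$ be the VC dimension of the class of unions of $j$ windows, and set

$$v(k)\equiv\max_{1\le j\le k}V(j)/j .$$

Our main result is that $\Pi(k)$ is of order $v(k)$, with constants depending only on $D$, $\alpha$ and $\beta$. Unions of many windows therefore govern the problem, even though each alternative involves only one window.

**Remark 1.1: The criterion.** The level is the chance that a randomly chosen unit is flagged under $H$. The power is the chance that a randomly chosen affected unit is flagged. Our lower bounds apply in particular to rules that have level $\alpha$ at every unit, including rules based on local linear fits. Our upper bounds use local sums, and they apply to random designs by conditioning. Model (1) also arises when unit $i$ receives a perturbation $z_i=\pm1$ and has mean response $\mu_iz_i$: multiply the response by $z_i$.

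**Remark 1.2: Tests at a point.** The optimality result of Schafer and Doksum (2006, Corollary 1) concerns a fixed finite grid of windows. The closest minimax result that we know is due to Armstrong (2015). For one covariate, a fixed point and a regular design, he showed that adapting to unknown smoothness costs a $\log\log n$ term. His test searches over nested nearest-neighbor windows. Here the windows need not be nested and the design is unrestricted.

**Remark 1.3: Global tests.** Work on scan statistics seeks a single test of $H$ with power against every window. See Dümbgen and Spokoiny (2001), Arias-Castro et al. (2005, 2011) and Walther (2010). Addario-Berry et al. (2010) give bounds for general classes of sets, including an upper bound in terms of VC dimension. When the units can be divided into $k$ windows of equal size, a global test needs $\rho^2$ of order at least $\log k$, however simple the windows are. Our result identifies the classes for which attention to individual units lowers this order.

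**Remark 1.4: Unions.** The function $V$ comes from learning theory. Blumer et al. (1989) proved $V(j)\le2Dj\log_2(3j)$. Whether the logarithm is needed depends on the class; see Dobkin and Gunopulos (1995) and Csikós et al. (2018).

## 2 Determining the Price

Throughout, $C$ denotes an absolute constant that may change from line to line.

**Theorem 2.1:** *There is a constant $c=c(D,\alpha,\beta)>0$ such that, in model (1), for every class of VC dimension $D$ and every $k\ge1$,*

$$c\,v(k)\le\Pi(k)\le C\beta^{-2}\log(2/\alpha)\,v(k).$$

The two bounds are proved in Sections 2.1 and 2.2. The following consequence is immediate.

**Corollary 2.1:** *(a) $\Pi(k)$ is bounded if and only if $V(j)=O(j)$.*

*(b) $\Pi(k)=o(\log k)$ if and only if $V(j)=o(j\log j)$.*

### 2.1 A Rule that Attains the Bound

We prove more than Theorem 2.1 requires. The effect may have any nonnegative shape and may occupy several windows. The number of flagged units is also controlled under the alternative.

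**Theorem 2.2:** *Fix a design, an integer $1\le s\le n$ and $\alpha\in(0,1)$, and let $k=\lceil n/s\rceil$. There is a rule $\phi$ with the following properties. For every integer $q\ge0$ and every $\mu\ge0$ that vanishes outside a union of $q$ windows with at most $s$ units each,*

*(a)* $\displaystyle\sum_iE_\mu\phi_i\le\alpha n+2qs$;

*(b)* $\displaystyle\sum_i\mu_iE_\mu(1-\phi_i)\le Cq\sqrt{s\,v(k)\log(2/\alpha)}$.

**Proof:** Put $\kappa=n/s$ and $\lambda=C_1\sqrt{s\,v(k)\log(2/\alpha)}$, with $C_1$ from Lemma 4.1. Call $(\mu,S,q)$ *admissible* if $S$ is a union of $q$ windows with at most $s$ units each, and $\mu\ge0$ vanishes outside $S$. We first construct a rule for a given finitely supported prior $\pi$ on admissible triples with $q\ge1$.

*The rule.* Set

$$f_i=E_\pi\big[q^{-1}\mathbf 1\{i\in S\}\big],\qquad F=\{i: f_i>2/(\alpha\kappa)\}.$$

Since $\sum_if_i\le s$, we have $|F|\le\alpha n/2$.

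Let $\mathcal U_r$ consist of the sets $(W_1\cup\dots\cup W_r)\setminus F$ with all $n_{W_l}\le s$, and let $\mathcal U_0=\{\emptyset\}$. For $U\in\bigcup_r\mathcal U_r$, let $r(U)$ be the least $r$ with $U\in\mathcal U_r$. Define

$$\widehat U(y)=\arg\max_U\{y(U)-\lambda r(U)\},$$

which is unique for almost every $y$. The rule flags the units in $F\cup\widehat U(Y)$.

By Lemma 4.1,

$$G\equiv\max_U\{\epsilon(U)-\lambda r(U)/2\}\quad\text{satisfies}\quad EG\le\alpha\kappa\lambda/4. \tag{2}$$

For any admissible triple, write $S^\circ=S\setminus F$, $U_0=\widehat U(\epsilon)$ and $U_1=\widehat U(\epsilon+\mu)$.

*The number flagged.* Compare $U_1$ with the candidate $S^\circ$. Since $\mu(U_1)\le\mu(S^\circ)$,

$$\epsilon(U_1)-\lambda r(U_1)\ge\epsilon(S^\circ)-\lambda q .$$

Hence $\lambda r(U_1)/2\le G-\epsilon(S^\circ)+\lambda q$. By (2),

$$E|U_1|\le s\,Er(U_1)\le\alpha n/2+2qs.$$

Thus (a) holds for every admissible triple, including those with $q=0$.

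*The effect missed.* Let $a_i=E[\epsilon_i\mathbf 1\{i\in U_0\}]$. With the other errors fixed, the indicator is nondecreasing in $\epsilon_i$, so $a_i\ge0$. Comparing $U_0$ with $\emptyset$ gives $\epsilon(U_0)\ge\lambda r(U_0)$, and hence $G\ge\epsilon(U_0)/2$. Therefore

$$\sum_ia_i=E\,\epsilon(U_0)\le\alpha\kappa\lambda/2. \tag{3}$$

The optimality of $U_1$ and of $U_0$ gives

$$\begin{aligned}
(\epsilon+\mu)(U_1)-\lambda r(U_1)&\ge(\epsilon+\mu)(U_0\cup S^\circ)-\lambda r(U_0)-\lambda q,\\
\epsilon(U_1)-\lambda r(U_1)&\le\epsilon(U_0)-\lambda r(U_0).
\end{aligned}$$

Subtract the second line from the first, and note that $\mu(U_0\cup S^\circ)=\mu(S^\circ)$ and $\mu(U_1)=\mu(U_1\cap S^\circ)$. We obtain

$$\mu(S^\circ\setminus U_1)\le\lambda q-\epsilon(S^\circ)+\epsilon(S^\circ\cap U_0).$$

The left side is the total effect on the units that are not flagged. Take expectations, divide by $q$, and average over $\pi$. Using $a_i\geq0$, the definition of $F$ and (3),

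$$E_\pi\Big[q^{-1}\sum_i\mu_iE_\mu(1-\phi_i)\Big]\le\lambda+\sum_{i\notin F}f_ia_i\le2\lambda. \tag{4}$$

*Removing the prior.* The rules satisfying (a) for all admissible triples form a convex, weakly compact subset of $L^2(P_0)^n$. For each triple, the loss in brackets in (4) is affine and weakly continuous in $\phi$, because Gaussian likelihood ratios are square integrable.

By (4) and the minimax theorem, for any finite list of triples with $q\ge 1$ there is a rule in this set whose loss is at most $2\lambda$ on the whole list. By compactness, one rule achieves this for all such triples. This proves (b), which is trivial for $q=0$. $\square$

**Proof of the upper bound in Theorem 2.1:** Apply Theorem 2.2 with $\min(2s,n)$ in place of $s$. Part (a) with $q=0$ gives the level. If $s\le n_W<2s$, part (b) with $q=1$ shows that the power at $K(W,\rho)$ is at least

$$1-C\rho^{-1}\sqrt{v(k)\log(2/\alpha)}.\qquad\square$$

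**Remark 2.1: Why not maximize $t_W$ separately for each unit?** A chance excess at one location can belong to windows around every unit, and then it dominates all of their maxima. The set $\widehat U$ is a penalized fit of the kind studied by Birgé and Massart (2001), and it counts such an excess only once.

The difference can be as large as $\log k$. Take $m^2$ blocks, each made of $m$ sites with one unit per site, and $m$ heavy sites with $m$ units each. The nonempty windows are the blocks and the pairs consisting of one block site and one heavy site. With the sites suitably placed on a line, each window is a union of two intervals, so $v\le4$. Here $s=m$ and $k=m^2+m$.

Let unit $i$ lie in block $B$, and let $\rho=\frac12\sqrt{\log m}$. Under both $H$ and $K(B,\rho)$, with probability tending to one, $t_B\le\sqrt{\log m}$ while the maximum over pairs containing $i$ exceeds $\sqrt{\log m}$. The latter maximum depends on $B$ only through $Y_i$, whose mean shifts by $\rho/\sqrt m\to0$. So the two laws of $\max_{W\ni i}t_W$ differ by $o(1)$ in total variation.

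Almost all units lie in blocks. Hence, for any critical values that give level $\alpha$, the power at some block is at most $\alpha+o(1)$. By Theorem 2.1, another rule succeeds with $\rho$ bounded.

### 2.2 Least Favorable Designs

The lower bound has three ingredients. From a set shattered by unions, Lemma 4.2 extracts a random window that is unlikely to contain any specified set of sites. Lemma 4.3 shows that two independent copies of this window through a common site overlap very little. Finally, we adjust the number of units at each site so that a rule cannot succeed by spending its level unevenly.

**Proof of the lower bound in Theorem 2.1:** When $k=1$, only a window containing all the units matters. The Neyman–Pearson lemma, applied to $n^{-1}\sum_i\phi_i$, gives

$$\Pi(k)\ge\Pi(1)=(z_\alpha+z_\beta)^2>0. \tag{5}$$

If $k<8$, then $v(k)$ is bounded in terms of $D$, and (5) suffices. Otherwise choose $j\le k/8$ with

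$$v\equiv V(j)/j=v(\lfloor k/8\rfloor).$$

Then $v=v(j)$, and $v(k)\le27v$ by (9) in the Appendix. If $j$ is below the constant $j_0$ of Lemma 4.2, then $v(k)$ is again bounded in terms of $D$. So assume $j\ge j_0$.

Lemma 4.2 provides a set $X$ of at most $jv$ sites and a random set $R$, the intersection of a window with $X$, such that

$$|R|\ge v/8,\qquad \mathbb P(x\in R)\le C_0/j\quad(x\in X). \tag{6}$$

Here $|R|$ counts sites, and $\mathbb P$ and $\mathbb E$ refer to the choice of $R$.

Fix rationals $a,b$ with $\alpha<a<b<1-\beta$. Put $\theta=(1+a/b)/2<1$, and choose an integer $L\ge1$ with $8C_0\theta^L<1/2$. Suppose that $\Pi(k)<t\le c'v$, where $c'>0$ will depend only on $D,\alpha,\beta$. For $l=0,\dots,L$ we construct positive rational weights $w=w^{(l)}$ on $X$ with

$$w(X)\le8j\theta^l,\qquad\max_xw_x\le\frac{8}{b^{l}v},\qquad\mathbb P\{w(R)\ge1\}\ge1-\frac l{2L}. \tag{7}$$

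At $l=L$ this is a contradiction, since (6) and (7) give

$$\tfrac12\le\mathbb E\,w(R)\le C_0\,w(X)/j<\tfrac12 .$$

For $l=0$, take $w_x=8/v$. Now suppose that $w$ satisfies (7) for some $l<L$. Let $s$ be a common denominator of the weights, and place $sw_x$ units at each site $x$. Then $n=s\,w(X)\le sk$.

Since $t>\Pi(k)$, there is a rule of level at most $\alpha$ with power at least $1-\beta$ at $K(R,\sqrt t)$ whenever $1\le w(R)<2$. Write $E_R$, $\mu^R$ and $\Lambda_R$ for the expectation, mean vector and likelihood ratio of this alternative. Let $\psi_x$ be the average of the tests of the units at $x$, and let $p_x=E_0\psi_x$. Then $\sum_xw_xp_x\le\alpha\,w(X)$.

Let $\mathcal B$ be the collection of values of $R$ for which

$$1\le w(R)<2\quad\text{and}\quad\sum_{x\in R}w_xp_x<b\,w(R).$$

For $R\in\mathcal B$, the power requirement gives

$$\sum_{x\in R}w_x(E_R\psi_x-p_x)\ge1-\beta-b.$$

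Put $Z_x=\mathbb E[\mathbf 1\{R\in\mathcal B,\ x\in R\}(\Lambda_R-1)]$, which is a function of the data. Averaging over $R$ and using the Cauchy–Schwarz inequality,

$$(1-\beta-b)\,\mathbb P(R\in\mathcal B)\le\sum_xw_xE_0(\psi_xZ_x)\le\sum_xw_x\,(E_0Z_x^2)^{1/2}. \tag{8}$$

For $R,R'\in\mathcal B$ we have $E_0(\Lambda_R-1)(\Lambda_{R'}-1)=e^{\langle\mu^R,\mu^{R'}\rangle}-1$, and

$$0\le\langle\mu^R,\mu^{R'}\rangle=\frac{t\,w(R\cap R')}{\sqrt{w(R)w(R')}}\le\tau|R\cap R'|,\qquad\tau\equiv8b^{-L}c'.$$

If $c'$ is small, Lemma 4.3 gives $E_0Z_x^2\le C_D\tau/j^2$. Since $w(X)\le8j$, the right side of (8) is at most $8\sqrt{C_D\tau}$. We may therefore fix $c'=c'(D,\alpha,\beta)$ so that $\mathbb P(R\in\mathcal B)\le1/(2L)$.

Choose rationals $\tilde p_x\in[p_x,1]$ with $\sum_xw_x\tilde p_x\le a\,w(X)$, and define the next weights by

$$w'_x=\tfrac12w_x(1+\tilde p_x/b).$$

Then $w'(X)\le\theta w(X)$ and $w'_x\le w_x/b$. If $w(R)\ge2$, then $w'(R)\ge1$. If $1\le w(R)<2$ and $R\notin\mathcal B$, then $w'(R)\ge w(R)\ge1$. Thus $w'$ satisfies (7) with $l+1$ in place of $l$.

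The contradiction shows that $\Pi(k)\ge c'v\ge c'v(k)/27$. $\square$

**Remark 2.2:** The proof uses a single value of $\rho$, so the bound holds even when the efficacy is known. The constant $c$ must depend on $D$, by (5) and the identity $v(1)=D$.

**Remark 2.3:** Inequality (8) is the usual second moment argument; see Ingster and Suslina (2003) and Addario-Berry et al. (2010). Iterated reweighting is a standard device for hitting sets (Brönnimann and Goodrich (1995)). Conditioning on a maximal over-represented set, as we do in Lemma 4.2, is familiar from work on sunflowers (Alweiss et al. (2021)).

### 2.3 Windows of Unknown Size

**Corollary 2.2:** *With $c$ as in Theorem 2.1,*

*(a)* $c\,v(k)\le\Pi^*(k)\le C\beta^{-2}\,v(k)\log\{2\log_2(2k)/\alpha\}$;

*(b)* $\Pi^*(k)\le C_{\alpha,\beta}\,D\log(2k)$, *where $C_{\alpha,\beta}$ depends only on $\alpha$ and $\beta$.*

**Proof:** Let $L=\lfloor\log_2k\rfloor$. Every window with $n_W\ge n/k$ satisfies $n2^{-l-1}<n_W\le n2^{-l}$ for some $l\in\{0,\dots,L\}$.

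Part (a): The lower bound follows from $\Pi^*\ge\Pi$. For the upper bound, apply Theorem 2.2 with $s_l=\lceil n2^{-l}\rceil$ and level $\alpha/(L+1)$, and take the coordinatewise maximum of the $L+1$ rules. For a window in the $l$th range, $n_W\le s_l<4n_W$ and $\lceil n/s_l\rceil\le k$. Theorem 2.2(b) now gives the power.

Part (b): By fact (iii) of the Appendix, the maximum of $t_W$ over each range has null expectation at most $C\sqrt{D\log(ek)}$. By Gaussian concentration, the maximum over all ranges exceeds

$$C\sqrt{D\log(ek)}+\sqrt{2\log\{(L+1)/\alpha\}}$$

with null probability at most $\alpha$. Flag every unit when this happens. The power is at least $1-\beta$ once $\rho$ exceeds this threshold by $z_\beta$. $\square$

## 3 Examples

This section establishes the following orders as $k\to\infty$, for fixed $\alpha$, $\beta$ and dimension $d$. Boxes have sides parallel to the axes.

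| Windows | $\Pi(k)$ | $\Pi^*(k)$ |
|---|---|---|
| Intervals; discs in $\mathbb R^2$; half-spaces in $\mathbb R^2$ or $\mathbb R^3$ | $1$ | $\log\log k$ |
| Boxes in $\mathbb R^2$ or $\mathbb R^3$ | $\log\log k$ | $\log\log k$ |
| Boxes, balls or half-spaces in $\mathbb R^d$, $d\ge4$ | $\log k$ | $\log k$ |

The $\log\log k$ lower bounds come from a standard calculation; compare Armstrong (2015, Lemma 4.1).

**Proposition 3.1:** *Suppose there are $L$ partitions of the units into windows, and that windows $W$ and $W'$ from partitions $l$ and $l'$ always share at most $2^{-|l-l'|/2}\sqrt{n_Wn_{W'}}$ units. If a rule of level at most $\alpha$ has power at least $1-\beta$ at $K(W,\rho)$ for all these windows, then*

$$e^{\rho^2}\ge1+(1-\alpha-\beta)^2L/6.$$

**Proof:** Let $Q_i$ be the equal mixture of the $L$ alternatives whose windows contain unit $i$. The power assumption gives $n^{-1}\sum_iE_{Q_i}\phi_i\ge1-\beta$. By convexity,

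$$\chi^2(Q_i,P_0)\le L^{-2}\sum_{l,l'}2^{-|l-l'|/2}(e^{\rho^2}-1)\le6(e^{\rho^2}-1)/L.$$

Now use $E_{Q_i}\phi_i-E_0\phi_i\le\chi^2(Q_i,P_0)^{1/2}$ and average over $i$. $\square$

### 3.1 Intervals, Discs and Half-Spaces

For intervals, $V(j)=2j$. For half-spaces in $\mathbb R^3$, $V(j)\le4j$ (Dobkin and Gunopulos (1995)). The second bound also covers half-planes, and it covers discs through the map $x\mapsto(x,|x|^2)$. In all these cases $\Pi(k)$ is of order one and $\Pi^*(k)=O(\log\log k)$.

For the lower bound on $\Pi^*$, put $m=\lfloor\log_2k\rfloor$ and place $2^m$ units along a line, or along a parabola in the case of half-spaces. Every run of consecutive units is then a window. Apply Proposition 3.1 to the $m+1$ dyadic partitions.

### 3.2 Boxes with at Most Three Covariates

On a $2^m\times2^m$ grid, consider the partitions into $2^l\times2^{m-l}$ rectangles, for $0\le l\le m$. Each rectangle has $2^m\ge n/k$ units. Proposition 3.1 gives $\Pi(k)\ge\log\log k-O(1)$ for boxes in any dimension $d\ge2$.

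For $d\le3$ this order is attained by an explicit rule that has level $\alpha$ at every unit and does not know the size of the window. Each unit maximizes $t_B$ over a short list of boxes determined by the design.

**Theorem 3.1:** *Let $d\le3$, $k\ge1$ and $b\in(0,1)$. For any design in $\mathbb R^d$, each unit $i$ can be given a list $\mathcal L_i$ of at most $M=Cb^{-6}\log^4(2k)$ boxes containing $x_i$, with the following property. For every box $W$ with $n_W\ge n/k$, all but at most $bn_W$ of the units $i\in W$ have a box $B\in\mathcal L_i$ with*

$$B\subset W\quad\text{and}\quad n_B\ge bn_W/16.$$

**Proof:** We may take $d=3$. Put the box $\{x_i\}$ in $\mathcal L_i$, which handles $n_W=1$. Rank the units $0,\dots,n-1$ in each coordinate, breaking ties by index.

*Splitting a box.* A box $W$ with $n_W\ge2$ is described by three intervals of ranks, each containing at least $n/k$ ranks. Split each one at the midpoint of the smallest dyadic interval containing it. The length of that dyadic interval lies in $[n/k,2n)$, so it has $O(\log(2k))$ possible values.

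Fix the three lengths. Call a product of dyadic intervals of half these lengths a *cell*. Within a cell, reverse the order of each coordinate whose dyadic interval is the left half of its parent. Call the set of units of a cell that lie at or below given thresholds in these three orders an *octant*. Every box with the fixed lengths is a disjoint union of at most eight octants.

Fix also a power of two $s$ with $n_W\le s<2n_W$. In all there are $O(\log^4(2k))$ choices of the lengths and $s$. We add boxes to the lists for each choice.

*Ordering the units.* Join two units if they lie in a common octant with at most $s$ units. We claim that any set $Z$ of units spans at most $3s|Z|$ edges.

Of two joined units $i,i'\in Z$, one, say $i$, is larger in at least two of the three orders. Fix two such orders, and consider the units of $Z$ in the cell that lie at or below $i$ in both. Those that also lie at or below $i'$ in the remaining order belong to the common octant. Hence $i'$ is among the lowest $s$ of the units considered, in the remaining order. Each $i$ thus accounts for at most $3s$ edges, which proves the claim.

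By repeatedly removing a unit of least degree, we can order the units so that each has at most $6s$ later neighbors. Let $N_i$ consist of $i$ and its later neighbors, so that $|N_i|\le7s$. If $i$ lies in one of the octants of $W$, then $N_i$ contains all later units of that octant. Consequently all but at most $bn_W$ units of $W$ satisfy

$$|N_i\cap W|\ge bn_W/8.$$

*Forming the lists.* In each coordinate, divide $N_i$ by rank into consecutive blocks of $g=\lceil bs/192\rceil$ units, the last possibly shorter. There are at most $C/b$ blocks. For each choice of a run of consecutive blocks in each coordinate, let $Q$ be the set of units lying in all three runs. Add to $\mathcal L_i$ the smallest box containing $Q\cup\{i\}$. This adds at most $Cb^{-6}$ boxes.

Now choose the runs formed by the blocks that lie wholly within the rank intervals of $W$. The resulting box is contained in $W$. The set $Q$ omits at most $6(g-1)<bn_W/16$ units of $N_i\cap W$, and the result follows. $\square$

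Let $z=\sqrt{2\log(M/\alpha)}$, and flag unit $i$ when $\max_{B\in\mathcal L_i}t_B>z$. Each unit then has level at most $\alpha$.

Suppose that $\mu\ge\rho/\sqrt{n_W}$ on a box $W$ with $n_W\ge n/k$, and that $\mu$ is arbitrary elsewhere. All but a fraction $b$ of the units of $W$ are flagged with probability at least $\Phi(\rho\sqrt b/4-z)$. Taking $b=\beta/2$ gives $\Pi^*(k)=O(\log\log k)$, which completes the second row of the table.

**Remark 3.1:** The dyadic splitting of boxes into octants follows Aronov et al. (2010), who used it to construct small $\varepsilon$-nets. Removing elements of low degree one at a time is used in a related setting by Varadarajan (2010).

### 3.3 Four or More Covariates

Csikós et al. (2018, Theorem 1), building on Pach and Tardos (2013), proved that $V(j)$ is of order at least $j\log j$ for half-spaces in $\mathbb R^d$, $d\ge4$. Their proof first establishes this for boxes with a corner at the origin. It also holds for balls, since on a finite set every half-space agrees with some ball.

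Theorem 2.1 and Corollary 2.2(b) now give the last row of the table. With four covariates there are therefore designs on which no rule improves on the order of the global scan.

**Remark 3.2:** We have not determined sharp constants, nor the order of $v(k)$ for balls in $\mathbb R^3$. For a general class, the bounds of Corollary 2.2(a) differ by a factor of order $\log\log k$. The rule of Theorem 2.2 is obtained by a minimax argument, and we do not claim that it can be computed efficiently.

## 4 Appendix

The *trace* of a set on $X$ is its intersection with $X$. We use three standard facts about a class of VC dimension at most $V$, where $V\ge1$.

(i) It has at most $(m+1)^V$ traces on $m$ points, and at most $(em/V)^V$ if $m\ge V$ (Sauer (1972)).

(ii) Its $q$-fold unions have VC dimension at most $2Vq\log_2(3q)$ (Blumer et al. (1989, Lemma 3.2.3)).

(iii) If it consists of subsets of $\{1,\dots,n\}$ of size at most $m$, where $1\le m\le n$, then $E\max_U\epsilon(U)\le C\sqrt{mV\log(en/m)}$.

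Fact (iii) follows from the entropy integral of Dudley (1967) and the bound $e(V+1)(2en/u^2)^V$ of Haussler (1995) for packings of the indicator vectors at Euclidean distance $u$.

Applying (ii) to unions of $k$ windows, with $q=\lceil r/k\rceil$, gives

$$V(r)\le4r\,v(k)\log_2(6r/k)\qquad(r\ge k). \tag{9}$$

**Lemma 4.1:** *There is an absolute constant $C_1$ such that, in the notation of the proof of Theorem 2.2 and for any set $F$, we have $EG\le\alpha\kappa\lambda/4$.*

**Proof:** Write $v=v(k)\ge1$ and $M_r=\max_{U\in\mathcal U_r}\epsilon(U)$. The class $\mathcal U_r$ has VC dimension at most $V(r)$, and its sets have at most $\min(rs,n)$ units.

For $1\le r\le\kappa$, fact (iii) gives $EM_r\le Cr\sqrt{sv\log(e\kappa/r)}$. For $r>\kappa$, fact (iii) and (9) give

$$EM_r\le C\sqrt{\kappa s\,rv\log_2(6r/\kappa)}\le Cr\sqrt{sv}.$$

In both cases $EM_r\le C_2r\sqrt{sv\log(2+\kappa/r)}$ for an absolute constant $C_2\ge1$. This bound is increasing in $r$. Take $C_1=8C_2$ and $r_0=\alpha\kappa/2$. Then

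$$EM_r\le\lambda\max(r,r_0)/4 ,$$

and therefore

$$G\le M_{\lfloor r_0\rfloor}+\sum_{r>r_0}(M_r-EM_r-\lambda r/4)_+ .$$

The first term has expectation at most $\alpha\kappa\lambda/8$. The function $M_r$ is $\sqrt{rs}$-Lipschitz in $\epsilon$, and $\lambda^2/s\ge64\log(2/\alpha)$. By Gaussian concentration, the $r$th summand has expectation at most

$$\frac{4s}\lambda\exp\Big(-\frac{\lambda^2r}{32s}\Big)\le\frac\lambda8\Big(\frac\alpha2\Big)^{2r}.$$

The sum over $r\ge1$ is at most $\alpha\lambda/8$, and $\kappa\ge1$. $\square$

**Lemma 4.2:** *Let $\zeta=\sqrt{2/3}$. There are absolute constants $j_0$ and $C_0$ with the following property. Suppose $j\ge j_0$ and $v\equiv V(j)/j=v(j)$. Then there are a set $X\subset\mathcal X$ with $|X|\le jv$ and a random trace $R$ of a window on $X$ such that $|R|\ge v/8$ and*

$$\mathbb P(R\supset T)\le C_0\,j^{-1}\zeta^{|T|}\qquad\text{for every nonempty }T\subset X.$$

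**Proof:** Fix $\delta\in(0,1/3)$ so small that $3\delta\log\{e/(3\delta)\}\le\eta\equiv1/200$, and let $j_0=1/\delta$. Let $X_0$ be a set of $m=jv$ sites shattered by unions of $j$ windows. For each $A\subset X_0$, fix traces $W_1(A),\dots,W_j(A)$ on $X_0$ whose union is $A$. Let $N_x(A)$ be the number of them that contain $x$.

*Removing heavy overlap.* Fix $A$. Draw $\lceil\delta j\rceil\le2\delta j$ of its traces uniformly with replacement, and call their union $U'$. The expectation of $\sum_{x\notin U'}N_x^2$ is at most

$$\sum_xN_x^2e^{-\delta N_x}\le m/\delta^2.$$

Fix a draw for which the sum is at most $m/\delta^2$. Then $\sum_l|W_l\setminus U'|\le m/\delta^2$, so at most $\delta j$ traces have $|W_l\setminus U'|>v/\delta^3$. Add these traces to $U'$. We obtain a set $U(A)\subset A$, a union of at most $3\delta j$ traces, with

$$\sum_{x\notin U(A)}N_x(A)^2\le m/\delta^2,\qquad\max_l|W_l(A)\setminus U(A)|\le v/\delta^3. \tag{10}$$

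Since $v=v(j)$, we have $V(\lfloor3\delta j\rfloor)\le3\delta m$. By fact (i), $U(A)$ takes at most $e^{\eta m}$ values. So at least $2^me^{-\eta m}$ sets $A$ share one value $U$. Let $A$ be uniformly distributed on these sets.

*Removing over-represented sets.* Choose $T_0\subset X_0$ maximal under inclusion subject to

$$\mathbb P(A\supset T_0)\ge(2/3)^{|T_0|}.$$

Since $A$ always contains $U$, maximality gives $U\subset T_0$. Also $\mathbb P(A\supset T_0)\le e^{\eta m}2^{-|T_0|}$, so $|T_0|\le4\eta m$.

From now on, condition on $A\supset T_0$. Then $A$ is uniform on at least $2^me^{-3\eta m}$ sets, and by maximality

$$\mathbb P(A\supset T)\le(2/3)^{|T|}\qquad(T\subset X_0\setminus T_0). \tag{11}$$

Jensen's inequality and comparison with a uniform random subset of $X_0$ give

$$u\,\mathbb E(m/2-|A|)\le3\eta m+mu^2/8\qquad(u>0).$$

Taking $u=0.4$ yields $\mathbb E|A|\ge0.4m$.

*Choosing the window.* Let $X$ consist of the sites $x\in X_0\setminus T_0$ with $\mathbb EN_x^2\le10/\delta^2$. By (10),

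$$|X_0\setminus X|\le4\eta m+m/10,$$

so $\mathbb E|A\cap X|\ge m/4$.

Let $R_0=W_J(A)\cap X$, where $J$ is uniform on $\{1,\dots,j\}$ and independent of $A$. Then $\mathbb E|R_0|\ge v/4$, and $|R_0|\le v/\delta^3$ by (10). Hence

$$\mathbb P(|R_0|\ge v/8)\ge\delta^3/8.$$

For $x\in T\subset X$, the Cauchy–Schwarz inequality and (11) give

$$\mathbb P(R_0\supset T)\le j^{-1}\,\mathbb E\big[N_x\mathbf 1\{A\supset T\}\big]\le\sqrt{10}\,\delta^{-1}j^{-1}\zeta^{|T|}.$$

Let $R$ have the law of $R_0$ given $|R_0|\ge v/8$, and take $C_0=8\sqrt{10}\,\delta^{-4}$. $\square$

**Lemma 4.3:** *Let $R$ and $R'$ be independent copies of the random set in Lemma 4.2. There are positive constants $\tau_D$ and $C_D$, depending only on $D$, such that for all $x\in X$ and $0\le\tau\le\tau_D$,*

$$\mathbb E\big[\mathbf 1\{x\in R\cap R'\}\,(e^{\tau|R\cap R'|}-1)\big]\le C_D\,\tau/j^2 .$$

**Proof:** In this proof $C_D$ may change from line to line. Define a measure on traces by

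$$\nu(\cdot)=(j/C_0)\,\mathbb P(R\in\cdot\,,\ x\in R).$$

Then $\nu(R\supset T)\le\zeta^{|T|}$ for every $T\subset X$. In particular, $\nu$ has mass at most one.

List the sites as $y_1,y_2,\dots$ so that $g_l=\nu(y_l\in R)$ is nonincreasing, and set $g_l=0$ for $l>|X|$. Let $X_N$ consist of the first $N$ sites, or of all sites if $N>|X|$. By fact (i), $R\cap X_N$ takes at most $(N+1)^D$ values. Hence

$$\nu(|R\cap X_N|\ge r)\le\min\{1,(N+1)^D\zeta^r\}. \tag{12}$$

Summing over $r\ge1$ gives

$$Ng_N\le\int|R\cap X_N|\,d\nu\le C_D\log(N+1).$$

Since this holds for every $N$, we have $\sum_{l>N}g_l^2\le C_DN^{-1/2}$.

If $|R\cap R'|\ge r$, then either $|R\cap X_N|\ge r$, or $R$ and $R'$ share a site outside $X_N$. By (12),

$$(\nu\times\nu)(|R\cap R'|\ge r)\le(N+1)^D\zeta^r+C_DN^{-1/2}.$$

With $N=\lceil\zeta^{-r/(2D)}\rceil$, the right side is at most $C_D\zeta^{r/(4D)}$.

Take $\tau_D=\log(1/\zeta)/(8D)$. Since $e^{\tau r}-1\le\tau re^{\tau_Dr}$, the integral of $e^{\tau|R\cap R'|}-1$ with respect to $\nu\times\nu$ is at most $C_D\tau$. Multiplying by $(C_0/j)^2$ completes the proof. $\square$
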